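\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Scheduling with Unknown Channel/Estimator Statistics:\\ A Tight Price of Learning for Buffer Overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serves $N$ independent users with finite-valued \textit{i.i.d.} arrivals and channels. It sees an $M$-valued estimate of each channel, picks a user and a rate from a finite set $\cS$, and receives an ACK or a NACK. The channel/estimator statistics and the arrival laws are unknown. We measure a policy by the exponential decay rate of its buffer overflow probability at the worst time, so that the learning period counts. For any given monotone norm of the queue vector, we construct an explicit throughput-optimal policy with two guarantees. Under all non-degenerate statistics, for instance whenever no user has constant arrivals, it attains a fraction $1/D$ of the best exponent available with full knowledge, where $D=NM(|\cS|-1)+1$, and in the long run it attains the full exponent. No policy can guarantee a larger fraction if the lowest rate $s_1$ is positive and the arrival alphabet contains $0$, $s_1/N$ and $2s_1/N$. For families of strictly positive statistics, we also characterize all positive exponent targets that a single policy can meet.
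\end{abstract}

\section{Introduction}

Maximum-weight scheduling stabilizes a wireless downlink whenever this is possible, and it needs no statistics if the channel states are observed exactly \cite{TE}. Matters change when only estimates are available. The right user and the right rate then depend on the probability that a transmission succeeds given the estimate. This probability must be learned from acknowledgments while packets keep arriving.

In \cite{OMES}, Ouyang, Murugesan, Eryilmaz and Shroff formulate this problem. They find the stability region under known channel/estimator joint statistics, and they approach it under unknown statistics by reserving a fraction of the slots for exploration. Their simulations point to a trade-off between throughput and the delay suffered before learning converges, and they leave its analysis open. The underlying question is how much congestion a scheduler must accept because it does not know the statistics.

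Later work addresses this question through mean queue lengths. In \cite{KSJS} and \cite{SSM}, the authors bound the excess mean queue length when service rates are unknown. Multi-server systems are treated in \cite{YSY}, and context-dependent service rates in \cite{BL}. In \cite{FLW}, Freund, Lykouris and Weng study the worst time-averaged excess backlog. For one queue with $K$ servers and slack $\varepsilon$ they show that it has order $K/\varepsilon$ up to a logarithm, and for networks they obtain $\widetilde O(1/\varepsilon)$. These bounds do not determine the buffer needed for a small overflow probability. Means can also hide heavy tails: bandit algorithms with optimal mean regret have polynomial regret tails \cite{FG}.

Exact overflow exponents are known in settings where learning is unnecessary. With exact channel information, Stolyar \cite{Stolyar} shows that the exponential rule has the best exponent for the longest queue, and Venkataramanan and Lin \cite{VL} treat other overflow metrics through Lyapunov functions. In \cite{GCS}, Gopalan, Caramanis and Shakkottai find the best exponent when one of several disjoint sets of channels can be observed. The rules of \cite{Stolyar} and \cite{GCS} use no statistics, so ignorance costs nothing there. We know of no earlier determination of this cost for a multiuser system in which success probabilities must be learned.

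We work in the model of \cite{OMES}, with $N$ independent users, $M$ estimate values, rate set $\cS$ and finite-valued \textit{i.i.d.} arrivals. Let
\[
D=NM(|\cS|-1)+1 ,
\]
which is one more than the number of unknown success probabilities. There are three main results.
\begin{itemize}
\item An explicit policy that is given no statistics is throughput-optimal. Under a mild non-degeneracy condition, its overflow exponent at the worst time is at least $1/D$ of the full-knowledge optimum, and its long-run exponent equals that optimum (Proposition~\ref{prop:main}). For small overflow probabilities, a buffer about $D$ times as large therefore pays for the whole learning period.
\item The fraction $1/D$ cannot be improved if the lowest rate $s_1$ is positive and arrivals can take the values $0$, $s_1/N$ and $2s_1/N$. This holds for every $N$, every $M$, every such rate set and every monotone norm, even if the law of the estimates is known (Proposition~\ref{prop:lower}).
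\item On any family of strictly positive statistics, a single-letter condition describes exactly which positive exponent targets one policy can meet (Proposition~\ref{prop:region}). Among such statistics, full throughput costs an arbitrarily small fraction of the exponent.
\end{itemize}

Several ideas come from elsewhere. Feder and Merhav \cite{FM} ask for the largest universally attainable fraction of an error exponent, and Lattimore \cite{Lattimore} studies trade-offs in regret across bandit instances. Our converse uses the classical Hellinger transform \cite{LeCam}. Our exploration design is in the spirit of Chernoff \cite{Chernoff} and of Kiefer and Wolfowitz \cite{KW}, with backlog in place of sample size. Our policy follows this design by a form of the response-based method of Bernstein and Shimkin \cite{BS} for Blackwell approachability \cite{Blackwell}. The link between approachability and maximum-weight scheduling is explained in \cite{WX}.

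Section 2 sets up the model. Section 3 gives the benchmark under full knowledge. Section 4 contains the three main results, and Section 5 concludes. The longer proofs are in the appendices.

\section{System Model}

Time is slotted. In slot $t$, user $i\in\{1,\dots,N\}$ has a channel state $C_i[t]\in\cS=\{s_1<\dots<s_{|\cS|}\}$, an estimate $\widehat C_i[t]$ in a set of size $M$, and arrivals $A_i[t]$ in a finite set $\cA$. In \cite{OMES}, $M=|\cS|$. These triples are \textit{i.i.d.} over slots and independent across users, and $A_i$ is independent of $(C_i,\widehat C_i)$. The joint law of $(C_i,\widehat C_i)$ is arbitrary. The alphabets are known, and we choose units so that $\cS\cup\cA\subset[0,1]$.

The scheduler sees all the estimates and picks one user $i$ and one rate $r\in\cS$. It then observes $\xi=\one(C_i\ge r)$ and the arrivals. The offered service $S_i[t]$ is $r\xi$ for the chosen user and zero for the others. A transmission from a short queue is padded, so $\xi$ is always observed. With $Q[0]=0$,
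\[
Q_i[t+1]=\big[Q_i[t]-S_i[t]\big]^++A_i[t].
\]
We write $Y[t]=A[t]-S[t]$ for the net input. A policy may use all past observations and independent randomness.

\paragraph{Rules and models.}
A \emph{rule} $f$ maps each estimate vector to a user and a rate. A policy thus picks a rule in each slot and sees an \emph{outcome} $o=(a,\hat c,\xi)$, where $\xi=1$ whenever the rate is $s_1$. Let $y(f,o)$ be the resulting net input. The stability region $\Lambda$ of \cite{OMES} is the set of rate vectors dominated by the mean service of some mixture of rules.

Let $\cE$ be the set of triples $j=(i,\hat c,r)$ with $r>s_1$, so $|\cE|=D-1$. The unknown quantities fall into \emph{blocks}: the law of each $A_i$, the law of each $\widehat C_i$, and, for each $j=(i,\hat c,r)\in\cE$, the law of $\xi$ when user $i$ has estimate $\hat c$ and is served at rate $r$. A \emph{cell} is a block together with one of its values. A \emph{model} $\sigma=(\sigma_\ell)$, indexed by cells, gives a probability vector on each block. It is \emph{strictly positive} if all its entries are.

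Let $\chi(f,o)$ be the indicator vector of the cells observed in a slot. It has at most $2N+1$ ones, and the probability of $o$ under $f$ is
\begin{equation}\label{eq:lik}
\sigma(o|f)=\prod_{\ell:\,\chi_\ell(f,o)=1}\sigma_\ell .
\end{equation}
A model $\nu$ that comes from an actual system is called the \emph{statistics} of that system. If an estimate has probability zero, we take $\nu$ to be uniform on the blocks of its triples. We call $\nu$ \emph{non-degenerate} if there is no rule under which $\theta\cdot Y=0$ almost surely for some nonzero $\theta\ge0$. By independence, this holds whenever no $A_i$ is constant.

\paragraph{Overflow exponents.}
Fix a compact convex set $\Theta\subset\mathbb R_+^N$ that contains the coordinate vectors and is closed under decreasing coordinates within $\mathbb R^N_+$. Put
\[
\|z\|=\max_{b\in\Theta}b\cdot z,\qquad \beta=\|\one\|,
\]
where $\one$ is the all-ones vector. Up to scaling, every monotone norm on $\mathbb R_+^N$ has this form. Examples are the longest queue and the total backlog. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms. For a policy $\pi$, define
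\begin{align*}
J^\pi(\nu)&=\liminf_{B\to\infty}-\frac1B\log\ \sup_{t\ge0}P_\nu(\|Q[t]\|>B),\\
J_\infty^\pi(\nu)&=\liminf_{B\to\infty}-\frac1B\log\ \limsup_{t\to\infty}P_\nu(\|Q[t]\|>B).
\end{align*}
The first exponent includes the learning period and the second does not, so $J^\pi\le J^\pi_\infty$. Equivalently, $J^\pi(\nu)$ is the supremum of those $\tau\ge0$ for which $\sup_tE_\nu e^{\tau\|Q[t]\|}<\infty$.

\section{Overflow Exponent under Full Knowledge of the Statistics}

Let $\sigma$ be a nonnegative array on the cells whose sum over each block is at most one. With $\sigma(o|f)$ as in \eqref{eq:lik}, set
\[
H_\sigma(\theta)=\min_f\sum_o\sigma(o|f)e^{\theta\cdot y(f,o)},\qquad
J^*(\sigma)=\sup\{\tau\ge0: H_\sigma(\theta)\le1\text{ for all }\theta\in\tau\Theta\}.
\]
For statistics $\nu$ and $\theta\ge 0$ this reads
\[
H_\nu(\theta)=E\big[e^{\theta\cdot A}\big]\cdot
E\Big[1-\max_{i,r}P(C_i\ge r\mid\widehat C_i)\big(1-e^{-\theta_ir}\big)\Big].
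\]
To first order in $\theta$, the inner maximization is the maximum-weight policy of \cite{OMES}, with $\theta$ in place of the queue lengths.

\begin{proposition}\label{prop:informed}
Every policy satisfies $J^\pi(\nu)\le J^\pi_\infty(\nu)\le J^*(\nu)$. If $\nu$ is non-degenerate, some policy that knows $\nu$ has $J^\pi(\nu)=J^*(\nu)$.
\end{proposition}

\textit{Proof Outline:} If $H_\nu(\theta)>1$, an exponential moment of the net input grows geometrically under every policy. For attainability, we run the policy of Section~\ref{sec:policy} with the true statistics in place of their estimate. The full proof is in Appendix~\ref{app:informed}.

\section{Overflow Exponent under Incomplete Knowledge of the Statistics}

One policy must now serve all statistics. We first show what it has to lose, and then construct a policy that loses no more.

\subsection{The Unavoidable Loss}

Given statistics $\nu_d$ and finitely many weights $w_d>0$ with sum one, let $\nu_w=\prod_d\nu_d^{w_d}$ be their cellwise geometric mean. Its block sums are at most one, and $\nu_w(o|f)=\prod_d\nu_d(o|f)^{w_d}$.

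\begin{lemma}\label{lem:converse}
Every policy satisfies $\sum_dw_dJ^\pi(\nu_d)\le J^*(\nu_w)$.
\end{lemma}

\begin{proof}
Choose $\tau_d\ge0$ with $\sup_tE_{\nu_d}e^{\tau_d\|Q[t]\|}<\infty$. Let $\tau=\sum_dw_d\tau_d$ and $b\in\Theta$. Fix the random seed of the policy, and let $P_d(h)$ be the probability under $\nu_d$ of a sequence $h$ of $t$ outcomes. Summing over the last outcome, then over the one before, and so on, gives
\[
\sum_h\prod_d\Big(P_d(h)\,e^{\tau_d\,b\cdot\sum_{u<t}Y[u]}\Big)^{w_d}\ge H_{\nu_w}(\tau b)^t .
\]
Integrate over the seed, apply H\"older's inequality, and use $Q[t]\ge\sum_{u<t}Y[u]$. The result is
\[
\prod_d\big(E_{\nu_d}e^{\tau_d\|Q[t]\|}\big)^{w_d}\ge H_{\nu_w}(\tau b)^t .
\]
The left side is bounded in $t$. Hence $H_{\nu_w}(\tau b)\le1$ for all $b\in\Theta$, and $\tau\le J^*(\nu_w)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose $s_1>0$ and $\{0,s_1/N,2s_1/N\}\subset\cA$. For each $\delta>0$ there are $D$ non-degenerate statistics $\nu_d$, with uniform estimates and $0<J^*(\nu_d)<\infty$, such that every policy satisfies
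\[
\sum_d\frac{J^\pi(\nu_d)}{J^*(\nu_d)}\le1+\delta .
\]
Hence, for $c>1/D$, no policy has $J^\pi(\nu)\ge cJ^*(\nu)$ for all non-degenerate $\nu$.
\end{proposition}

\textit{Proof Outline:} We start from a slightly overloaded system with nearly constant arrivals. It can be made stable in $D$ ways: by improving any one success probability, or by lightening the traffic. We choose these changes so that the $D$ likelihood ratios multiply to an exponential of the total net input, whichever rule is used. Lemma~\ref{lem:converse} then bounds the sum of the exponents. The full proof is in Appendix~\ref{app:lower}.
\medskip

All but one of these statistics share the same arrival law. If that law is known as well and $D\ge2$, the best fraction is therefore still at most $1/(D-1)$.

\subsection{A Policy that Learns and Schedules}\label{sec:policy}

The policy has three layers. A \emph{design} says how the scheduler should experiment if the observations follow a given law. A \emph{routine} makes the actual observations track the design. An outer loop restarts the routine with parameters suited to the current backlog.

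\paragraph{The design.}
A \emph{scenario} $p$ consists of a strictly positive joint law for $(A,\widehat C)$, not necessarily of product form, and a strictly positive law of $\xi$ for each $j\in\cE$. It defines outcome probabilities $p(o|f)$. A \emph{plan} $\mu=(\mu_f)$ assigns a nonnegative amount of time to each rule. Fix a margin $\varepsilon\in(0,1]$. For a strictly positive model $\sigma$, put
\begin{align*}
\bar y(\mu)&=\sum_{f,o}\mu_f\,p(o|f)\big(y(f,o)+\varepsilon\one\big),&
V(\mu)&=\big\|[\bar y(\mu)]^+\big\|=\max_{b\in\Theta}b\cdot\bar y(\mu),\\
\bar\chi(\mu)&=\sum_{f,o}\mu_f\,p(o|f)\chi(f,o),&
K_\sigma(\mu)&=\sum_{f,o}\mu_f\,p(o|f)\log\frac{p(o|f)}{\sigma(o|f)} .
\end{align*}
Thus $V$ is the backlog that the plan builds up, and $K_\sigma\ge0$ is the evidence that it collects against $\sigma$. A design maps each scenario to a plan of total time one. It \emph{protects $\sigma$ at level $\tau$} if its plan satisfies $K_\sigma(\mu)\ge\tau V(\mu)$ in every scenario.

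We use two designs. Both return a plan with $V=0$ if there is one of total time one. Otherwise the set $\{\mu\ge0:V(\mu)=1\}$ is compact, and they proceed as follows.
\begin{itemize}
\item \emph{Balanced design.} Let $I_0(\mu)=\sum_f\mu_f$. For $j\in\cE$, let $I_j(\mu)=\bar\chi_{j,0}(\mu)+\bar\chi_{j,1}(\mu)$ be the expected number of uses of triple $j$. For each $d\in\{0\}\cup\cE$, let $\mu^d$ maximize $I_d$ over $\{V=1\}$. Return $\sum_d\mu^d$, rescaled to total time one.
\item \emph{Design matched to $\sigma$.} Return a maximizer of $K_\sigma$ over $\{V=1\}$, rescaled to total time one.
\end{itemize}
The exploration rule of \cite{OMES} equalizes, as far as it can, the number of \emph{slots} given to each unknown. The balanced design gives each unknown the same amount of \emph{backlog}.

Below we use the minimax theorem in the following form: $\min\max=\max\min$ for a function that is affine in each of two arguments ranging over compact convex subsets of Euclidean spaces.

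\begin{lemma}\label{lem:design}
Let $\sigma$ be a strictly positive model with
\begin{equation}\label{eq:margin}
e^{\varepsilon|\theta|_1}H_\sigma(\theta)\le1\quad\text{for all }\theta\in\tau\Theta .
\end{equation}
The design matched to $\sigma$ protects $\sigma$ at level $\tau$. The balanced design, which does not depend on $\sigma$, protects it at level $\tau/D$.
\end{lemma}

\begin{proof}
Fix a scenario. If the returned plan has $V=0$, there is nothing to prove. For $\theta\in\tau\Theta$, let $f$ attain the minimum in $H_\sigma(\theta)$, and view it as a plan of total time one. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\theta\cdot\bar y(f)-K_\sigma(f)\le\log\sum_o\sigma(o|f)e^{\theta\cdot(y(f,o)+\varepsilon\one)}\le0 .
\end{equation}
By the minimax theorem, one plan of total time one has $\theta\cdot\bar y\le K_\sigma$ for all $\theta\in\tau\Theta$. Rescaling it gives a plan $\mu'$ with $V(\mu')=1$ and $K_\sigma(\mu')\ge\tau$. This proves the first claim.

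By the chain rule, $K_\sigma=\sum_dk_dI_d$ with $k_d\ge0$. Here $k_0$ is the relative entropy between the laws of $(A,\widehat C)$ under $p$ and $\sigma$, and $k_j$ is that between their laws of $\xi$ for triple $j$. The plan $\mu=\sum_d\mu^d$ has $I_d(\mu)\ge I_d(\mu^d)\ge I_d(\mu')$ for every $d$. Hence $K_\sigma(\mu)\ge K_\sigma(\mu')\ge\tau$. Since $V$ is subadditive, $V(\mu)\le D$. Rescaling does not change the ratio $K_\sigma/V$.
\end{proof}

\paragraph{The routine.}
During an overflow the observations need not follow any fixed scenario. The routine deals with this by computing a new scenario in each slot. Ties are broken in a fixed way throughout.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Tracking routine} (step size $\eta$, margin $\varepsilon$, and a design)

\smallskip
Keep a weight $\theta_i\ge0$ for each user and a number $\varphi_\ell$ for each cell, all initially zero. In each slot:

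\smallskip
\emph{(1) Rate adaptation and scheduling.} Define the indices
\[
z_j=e^{\varphi_{j,0}}+e^{\varphi_{j,1}-\theta_ir}\quad\text{for }j=(i,\hat c,r)\in\cE,\qquad z_{(i,\hat c,s_1)}=e^{-\theta_is_1}.
\]
Transmit with the pair $(i,r)$ that minimizes $z_{(i,\widehat C_i,r)}$. Observe $Y$ and $\chi$.

\smallskip
\emph{(2) Scenario.} Let $z(\hat c)=\min_{i,r}z_{(i,\hat c_i,r)}$. Write $\varphi^{\rm arr}$ and $\varphi^{\rm est}$ for the entries of $\varphi$ on the arrival and estimate cells. With a normalizing constant $\Gamma$, set
\[
p(a,\hat c)=\frac{z(\hat c)}{\Gamma}\prod_i\exp\big(\theta_ia_i+\varphi^{\rm arr}_{i,a_i}+\varphi^{\rm est}_{i,\hat c_i}\big),\qquad
p(\xi\mid j)=\frac{e^{\varphi_{j,\xi}-\theta_ir\xi}}{z_j}.
\]
Let $\mu$ be the plan that the design returns for $p$, and let $v=[\bar y(\mu)]^+$.

\smallskip
\emph{(3) Update.}
\[
\theta\leftarrow\big[\theta+\eta(Y+\varepsilon\one-v)\big]^+,\qquad
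\varphi\leftarrow\varphi+\eta\big(\chi-\bar\chi(\mu)\big).
\]
}}
\medskip

The plan $\mu$ is never executed and only sets targets. If a triple is used less often than the plans ask, the sum of its entries in $\varphi$ falls, which tends to lower its index. This is how the routine explores.

Count slots from the start of the routine, and let $Z[m]=\theta[m]/\eta+\sum_{u<m}v[u]$.

\begin{lemma}\label{lem:track}
If the routine starts at time $t$, then
\begin{equation}\label{eq:compare}
Q[t+m]\le\one+Z[m]+\big[Q[t]-\varepsilon m\one\big]^+ .
\end{equation}
Suppose the design protects a strictly positive model $\sigma$ at level $\tau$, and $\nu_\ell\le(1+\delta)\sigma_\ell$ for all cells, with $\delta\ge0$. Then
\begin{equation}\label{eq:track}
\log E_\nu e^{\tau\|Z[m]\|}\le\frac{\beta^2\tau^2+|\log\sigma|_2^2}{2\eta}+(4N+1)\eta m+(2N+1)\delta m .
\end{equation}
\end{lemma}

\begin{proof}
In one slot, $Q_i$ becomes $\max\{Q_i+Y_i,A_i\}$ with $A_i\le1$. The quantity $Z_i$ stays nonnegative and changes by at least $Y_i+\varepsilon$. So \eqref{eq:compare} follows by induction.

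Fix a slot. Let $z_f(\hat c)$ be the index of the pair that a rule $f$ selects at $\hat c$. By the definition of $p$, for every $f$ and every outcome $o=(a,\hat c,\xi)$,
\[
\theta\cdot y(f,o)+\varphi\cdot\chi(f,o)-\log p(o|f)=\log\Gamma+\log\frac{z_f(\hat c)}{z(\hat c)} .
\]
The last term is nonnegative, and it vanishes for the rule $f^\circ$ used in step (1). The left side, at $f^\circ$ and the actual outcome $o$, is therefore at most its average under $\mu$ and $p$. The average of $\log p$ is $K_\sigma(\mu)+\bar\chi\cdot\log\sigma$. Using $\bar y\le v$, $\theta\ge0$ and $K_\sigma(\mu)\ge\tau\|v\|$, we obtain
\begin{equation}\label{eq:step}
\theta\cdot(Y+\varepsilon\one-v)+\varphi\cdot(\chi-\bar\chi)\le\log p(o|f^\circ)-\bar\chi\cdot\log\sigma-\tau\|v\| .
\end{equation}

Let $\Phi=(|\theta|_2^2+|\varphi|_2^2)/(2\eta)$. We have $|Y+\varepsilon\one-v|_2^2\le4N$ and $|\chi-\bar\chi|_2^2\le4N+2$. So in one slot $\Phi$ grows by at most the left side of \eqref{eq:step} plus $(4N+1)\eta$.

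For a sequence $h$ of $m$ outcomes, let $P_\sigma(h)$ be its probability under $\sigma$, and let $P^*(h)$ be the product of the $m$ factors $p(o|f^\circ)$. Each $p$ and $f^\circ$ depends only on earlier outcomes, so $P^*$ is a probability distribution. Also $\sum_u\chi[u]\cdot\log\sigma=\log P_\sigma(h)$ and $\sum_u\bar\chi[u]=\sum_u\chi[u]-\varphi[m]/\eta$. Summing over the slots gives
\[
\Phi[m]\le\log\frac{P^*(h)}{P_\sigma(h)}+\frac{\varphi[m]\cdot\log\sigma}{\eta}-\tau\sum_{u<m}\|v[u]\|+(4N+1)\eta m .
\]
Now $\|Z[m]\|\le\beta|\theta[m]|_2/\eta+\sum_u\|v[u]\|$. Completing the squares in $|\theta[m]|_2$ and $\varphi[m]$ yields
\[
\tau\|Z[m]\|+\log\frac{P_\sigma(h)}{P^*(h)}\le\frac{\beta^2\tau^2+|\log\sigma|_2^2}{2\eta}+(4N+1)\eta m .
\]
Exponentiate, multiply by $P^*(h)$ and sum over $h$. Since $P_\nu(h)\le(1+\delta)^{(2N+1)m}P_\sigma(h)$, this proves \eqref{eq:track}.
\end{proof}

\paragraph{The outer loop.}
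The bound \eqref{eq:track} grows with $m$, so we restart the routine. For a model $\sigma$, let $\sigma^{(n)}$ be its mixture with the uniform law on each block, with weight $n^{-3}$ on the uniform law.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Policy $\Pi$}

\smallskip
Time is divided into cycles $k=1,2,\dots$. The \emph{order} of a cycle is the least integer $n\ge1$ such that $\|Q\|+1\le n^2$ at its start. A cycle of order $n$ has $n^3+1$ slots.

\smallskip
\emph{(1)} The first slot is a probe. Successive probes go through the $N|\cS|$ user--rate pairs in round-robin order. Let $\hat\nu_k$ be the empirical model from the first $k-1$ probes, uniform on blocks not yet observed.

\smallskip
\emph{(2)} In the other $n^3$ slots, run a fresh tracking routine with $\eta=n^{-3/2}$ and $\varepsilon=1/n$. Use the design matched to $\hat\nu_k^{(n)}$ if $k\ge n^{24}$, and the balanced design otherwise.
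}}
\medskip

The policy thus relies on its estimate only when the backlog is small compared with the amount of data collected.

\begin{proposition}\label{prop:main}
Policy $\Pi$ has the following properties.
\begin{itemize}
\item[(i)] If $E_\nu[A]+\varepsilon_0\one\in\Lambda$ for some $\varepsilon_0>0$, then $J^\Pi(\nu)>0$. Thus $\Pi$ is throughput-optimal, in the sense that all moments of the queues are bounded uniformly in time for every such load.
\item[(ii)] For all non-degenerate statistics $\nu$,
\[
J^\Pi(\nu)\ge\frac{J^*(\nu)}{NM(|\cS|-1)+1}\qquad\text{and}\qquad J^\Pi_\infty(\nu)=J^*(\nu).
\]
\end{itemize}
\end{proposition}

\textit{Proof Outline:} A cycle of order $n$ starts with a backlog of about $n^2$, and the margin $\varepsilon$ drains it. The right side of \eqref{eq:track} is $O(n^{3/2}\log^2n)$, which is negligible on that scale. A renewal inequality turns this into a bound at every time. Cycles with an inaccurate estimate have a finite total effect, and the matched design is in use with probability tending to one. The full proof is in Appendix~\ref{app:main}.
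\medskip

Under the hypotheses of Proposition~\ref{prop:lower}, the best fraction of $J^*$ that one policy can guarantee over all non-degenerate statistics is therefore exactly $1/D$.

\subsection{Tradeoff across Statistics}

A designer may have partial knowledge, or may care more about some statistics than about others. For strictly positive statistics, Lemma~\ref{lem:converse} is the only constraint.

\begin{proposition}\label{prop:region}
Let $|\cA|\ge2$, let $\cP$ be any family of strictly positive statistics, and let $T:\cP\to(0,\infty)$. Some policy has $J^\pi(\nu)\ge T(\nu)$ for all $\nu\in\cP$ if and only if
\begin{equation}\label{eq:region}
\sum_dw_dT(\nu_d)\le J^*\Big(\prod_d\nu_d^{w_d}\Big)
\end{equation}
for all finite collections $\nu_d\in\cP$ and all positive weights with sum one.
\end{proposition}

\textit{Proof Outline:} By the minimax theorem, \eqref{eq:region} yields designs that protect more and more of $\cP$ at levels approaching $T$. We use them in the same routine. The full proof is in Appendix~\ref{app:region}.
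\medskip

This bears on the trade-off suggested in \cite{OMES}. Let $|\cA|\ge2$, and let $\cP$ consist of all strictly positive statistics with $J^*>0$. Take any finite target $T\ge0$ that some policy meets on $\cP$. That policy may give up throughput and be unstable wherever $T=0$. By Lemma~\ref{lem:converse} and Proposition~\ref{prop:main}, both $T$ and $\min\{J^*/D,1\}$ satisfy \eqref{eq:region}, which is linear in the target. So for every $\alpha\in(0,1)$, one policy meets the positive target $(1-\alpha)T+\alpha\min\{J^*/D,1\}$ on all of $\cP$. Restoring stability throughout $\cP$ thus costs an arbitrarily small fraction of the exponent. The binding trade-off is between the exponents promised to different statistics.

\section{Conclusion}

We determined how much of the overflow exponent a scheduler must give up when it learns the channel/estimator statistics from acknowledgments. For non-degenerate, finite-valued \textit{i.i.d.} systems with independent users, an explicit throughput-optimal policy keeps a fraction $1/D$ of the full-knowledge exponent at the worst time and all of it in the long run. The fraction is the best possible when the lowest rate is positive and the arrival alphabet contains $0$, $s_1/N$ and $2s_1/N$.

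The lower bound is a worst case and uses nearly constant arrivals. Narrower families may lose less, as described by Proposition~\ref{prop:region}. Our results concern tail exponents and do not give sharp constants for the mean delay. The routine stores only $O(N|\cA|+NM|\cS|)$ numbers, but the balanced design solves $D$ convex programs per slot, and we have not analyzed its running time.

\appendix

\section{Proof of Proposition~\ref{prop:informed}}\label{app:informed}

\begin{proof}
\emph{(Upper bound)} Suppose $J^*(\nu)<\tau<J^\pi_\infty(\nu)$, and pick $\theta\in\tau\Theta$ with $\rho=H_\nu(\theta)>1$. For $t\ge m$, let $X=\theta\cdot\sum_{u=t-m}^{t-1}Y[u]$. Conditioning slot by slot gives $Ee^X\ge\rho^m$. Also $X\le\tau\min\{\|Q[t]\|,\beta m\}$. Hence
\[
\rho^m\le e^{\tau}\Big(1+\sum_{B=1}^{\lceil\beta m\rceil}e^{\tau B}P(\|Q[t]\|>B)\Big).
\]
Let $t\to\infty$. Since $\tau<J^\pi_\infty(\nu)$, the upper limit of the right side is bounded independently of $m$. This contradicts $\rho>1$.

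\emph{(Attainability)} Assume $J^*(\nu)>0$, as otherwise there is nothing to prove. Modify $\Pi$ so that every cycle of order $n$ uses the design matched to $\nu^{(n)}$. Lemmas~\ref{lem:strict} and~\ref{lem:cyclebound} in Appendix~\ref{app:main} give \eqref{eq:cycle} in every cycle, for all $\tau<J^*(\nu)$. Lemma~\ref{lem:renewal} then gives $J^\pi(\nu)\ge J^*(\nu)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
\emph{(Construction)} Let $\bar a=s_1/N$ and $\kappa=\min\{k>0:\one\in k\Theta\}$. For $\tau>0$ and $r>s_1$, put
\[
\alpha_r=\frac{e^{\tau s_1}-1}{e^{\tau r}-1},\qquad
\alpha'_r=\frac{1-e^{-\tau s_1}}{1-e^{-\tau r}} .
\]
Direct calculation shows that
\begin{equation}\label{eq:tilt}
\frac{\alpha_r}{\alpha'_r}=e^{\tau(s_1-r)},\qquad
\frac{1-\alpha_r}{1-\alpha'_r}=e^{\tau s_1},\qquad r\alpha_r<s_1 .
\end{equation}
Both $\alpha_r$ and $\alpha'_r$ tend to $s_1/r$ as $\tau\to0$. Fix $\tau$ so small that any choice of one of them for each $r$ is decreasing in $r$. Every such choice is then the tail function of a law on $\cS$.

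Let $\zeta>0$ be small. The reference statistics $\bar\nu$ have uniform estimates, success probability $\alpha_r$ for every triple with rate $r$, and
\[
P(A_i=0)=\zeta,\qquad P(A_i=2\bar a)=\zeta e^{\tau\bar a},\qquad P(A_i=\bar a)=1-\zeta-\zeta e^{\tau\bar a}.
\]
For $j\in\cE$, obtain $\nu_j$ from $\bar\nu$ by changing the success probability of triple $j$ to $\alpha'_r$. Obtain $\nu_0$ from $\bar\nu$ by exchanging $P(A_i=0)$ and $P(A_i=2\bar a)$ for every $i$. No arrival is constant, so these $D$ statistics are non-degenerate.

\emph{(Upper bound on the sum of the exponents)} On the common support, the ratio $\bar\nu(o|f)/\nu_0(o|f)$ equals $\exp(\tau\sum_i(a_i-\bar a))$. By \eqref{eq:tilt}, the ratio $\bar\nu(o|f)/\nu_j(o|f)$ equals $e^{\tau(s_1-r\xi)}$ if triple $j$ is used, and one otherwise. At rate $s_1$ we have $s_1-r\xi=0$. So the $D$ ratios always multiply to $e^{\tau\one\cdot y}$. With equal weights,
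\[
\nu_w(o|f)=\bar\nu(o|f)\,e^{-\tau\one\cdot y(f,o)/D}.
\]
Under $\bar\nu$, every rule has $E[\one\cdot Y]>0$. By Jensen's inequality, $H_{\nu_w}(u\one)>1$ for all $u>\tau/D$. Since $u\one\in u\kappa\Theta$, we get $J^*(\nu_w)\le\kappa\tau/D$. Lemma~\ref{lem:converse} gives
\begin{equation}\label{eq:sum}
\sum_dJ^\pi(\nu_d)\le\kappa\tau\qquad\text{for every policy }\pi.
\end{equation}
In particular, each $J^*(\nu_d)$ is finite, by Proposition~\ref{prop:informed}.

\emph{(Lower bound under full knowledge)} Fix $0<\tau'<\tau''<\tau$. We show that $J^*(\nu_d)\ge\kappa\tau'$ for all $d$ once $\zeta$ is small. Let $\theta\in\kappa\tau'\Theta$ be nonzero. Put $x=\max_i\theta_i$ and $\Delta=x-\min_i\theta_i$. The constants $C,C'$ below do not depend on $\theta$ or $\zeta$. Since $\theta$ is bounded, under each $\nu_d$,
\[
Ee^{\theta\cdot A}\le\exp(\bar a|\theta|_1+C\zeta x)\le\exp(s_1x-\bar a\Delta+C\zeta x).
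\]
The \emph{safe rule} serves a user of largest weight at rate $s_1$. It gives $Ee^{\theta\cdot Y}\le1$ if $\bar a\Delta\ge C\zeta x$. So assume $\Delta<C\zeta x/\bar a$. Since $(\min_i\theta_i)\one\in\kappa\tau'\Theta$, we have $\min_i\theta_i\le\tau'$. Hence $x\le\tau''$ for small $\zeta$.

Under $\nu_0$,
\[
Ee^{\theta_i(A_i-\bar a)}=1+\zeta\big(e^{\theta_i\bar a}-1\big)\big(1-e^{(\tau-\theta_i)\bar a}\big)\le1 ,
\]
so the safe rule again suffices.

Under $\nu_j$ with $j=(i,\hat c,r)$, use $(i,r)$ when $\widehat C_i=\hat c$, and use the safe rule otherwise. Let $g(x)=Ee^{x(s_1-r\xi)}$, where $\xi$ is Bernoulli with mean $\alpha'_r$. The function $g$ is strictly convex, and $g(0)=g(\tau)=1$ by \eqref{eq:tilt}. So $g(x)\le1-cx$ on $[0,\tau'']$ for some $c>0$ that does not depend on $\zeta$. Since $\theta_i\ge x-\Delta$,
\[
Ee^{\theta\cdot Y}\le e^{C'\zeta x}\Big(1-\frac1M+\frac{g(x)}M\Big)\le e^{C'\zeta x-cx/M}\le1
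\]
for small $\zeta$. Thus $J^*(\nu_d)\ge\kappa\tau'$ for all $d$. Take $\tau'=\tau/(1+\delta)$ and use \eqref{eq:sum}.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Fix the statistics $\nu$. Constants $C,c>0$ may depend on $\nu$ and on the exponents under discussion, but not on time, cycle number or order. Define
\[
J^\circ=\sup\{\tau\ge0:H_\nu(\theta)<1\text{ for all nonzero }\theta\in\tau\Theta\}.
\]

\begin{lemma}\label{lem:strict}
(a) Under the hypothesis of Proposition~\ref{prop:main}(i), $J^\circ>0$. (b) If $\nu$ is non-degenerate, then $J^\circ=J^*(\nu)$. (c) If $0<\tau<J^\circ$, then \eqref{eq:margin} holds for all models $\sigma$ close enough to $\nu$ and all small enough $\varepsilon$.
\end{lemma}

\begin{proof}
(a) For each $\theta\ge0$, some rule has $E[\theta\cdot Y]\le-\varepsilon_0|\theta|_1$. Since $|\theta\cdot Y|\le|\theta|_1$, we get $H_\nu(\theta)\le1-\varepsilon_0|\theta|_1+|\theta|_1^2$ when $|\theta|_1\le1$.

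(b) Clearly $J^\circ\le J^*(\nu)$. Let $\tau<J^*(\nu)$ and let $\theta\in\tau\Theta$ be nonzero. For some $u>1$ and some rule, $Ee^{u\theta\cdot Y}\le1$. By non-degeneracy this expectation is strictly convex in $u$, and it equals one at $u=0$. It is therefore below one at $u=1$.

(c) On the compact set $\{\theta\in\tau\Theta:|\theta|_1\ge\tau\}$ we have $H_\nu<1$, so the claim holds there by continuity. Every other $\theta\in\tau\Theta$ equals $u\theta'$ with $0\le u<1$, $\theta'\ge0$ and $|\theta'|_1=\tau$. Here $\theta'\in\tau\Theta$, because $\Theta$ contains the simplex. For the rule that works at $\theta'$, the function $u\mapsto\sum_o\sigma(o|f)e^{u\theta'\cdot(y+\varepsilon\one)}$ is convex and is at most one at $u=0$ and at $u=1$.
\end{proof}

Call $\hat\nu_k$ \emph{accurate} if $|\hat\nu_{k,\ell}-\nu_\ell|\le k^{-1/4}$ for all cells. Cycles start at stopping times and the probing pairs are fixed in advance, so the outcomes of the probes are independent. For a triple whose estimate has positive probability, the estimated success probability is a ratio of two empirical frequencies over about $k/(N|\cS|)$ probes. The other triples are never observed, and $\hat\nu_k$ agrees with $\nu$ on them by convention. Hoeffding's inequality therefore gives
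\begin{equation}\label{eq:hoeffding}
P(\hat\nu_k\text{ is not accurate})\le Ce^{-c\sqrt k}.
\end{equation}
A cycle with $k\ge n^{24}$ is \emph{tuned} if $\hat\nu_k$ is accurate, and \emph{misled} otherwise. Let $\mathcal F_k$ be the history at the start of cycle $k$. It determines the order of the cycle and whether it is tuned or misled. We need the following bound for the routine in a cycle of order $n$:
\begin{equation}\label{eq:cycle}
E\big[e^{\tau\|Z[m]\|}\,\big|\,\mathcal F_k\big]\le Ce^{n^{7/4}},\qquad 0\le m\le n^3 .
\end{equation}

\begin{lemma}\label{lem:cyclebound}
The bound \eqref{eq:cycle} holds for $0<\tau<J^\circ/D$ in cycles that use the balanced design. It holds for $0<\tau<J^\circ$ in tuned cycles, and also in cycles that use the design matched to $\nu^{(n)}$.
\end{lemma}

\begin{proof}
For bounded $n$ the vector $Z$ is bounded, so we may take $n$ large. Let $\sigma=\hat\nu_k^{(n)}$ in a tuned cycle, and $\sigma=\nu^{(n)}$ otherwise. In a tuned cycle the estimation error is at most $n^{-6}$. In all cases, for every cell,
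\[
\sigma_\ell\ge cn^{-3},\qquad|\sigma_\ell-\nu_\ell|\le2n^{-3},\qquad\nu_\ell\le(1+Cn^{-3})\sigma_\ell .
\]
By Lemmas~\ref{lem:strict}(c) and~\ref{lem:design}, the design protects $\sigma$ at level $\tau$ for large $n$. The right side of \eqref{eq:track} is then $O(n^{3/2}\log^2n)$.
\end{proof}

Let $P_u(n)$ be the probability that a cycle of order $n$ starts at time $u$, with $P_u=0$ for $u<0$. Put $\psi_\tau(n)=e^{-\tau(n^2-2n)}$.

\begin{lemma}\label{lem:renewal}
Consider $\Pi$, or a variant that picks its designs in some other way at the start of each cycle. Suppose that for each $\tau\in(0,\bar\tau)$ the bound \eqref{eq:cycle} holds in all cycles that are not misled. Then $\sup_uP_u(n)\le C\psi_\tau(n)$ for each such $\tau$, and $J^\pi(\nu)\ge\bar\tau$.
\end{lemma}

\begin{proof}
After the probe, each queue is at most $n^2=\varepsilon n^3$. By \eqref{eq:compare} and \eqref{eq:cycle}, a cycle that is not misled satisfies
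\begin{align}
E\big[e^{\tau\|Q\|}\,\big|\,\mathcal F_k\big]&\le Ce^{n^{7/4}}&&\text{at the start of the next cycle},\label{eq:end}\\
E\big[e^{\tau\|Q\|}\,\big|\,\mathcal F_k\big]&\le Ce^{\tau n^2+n^{7/4}}&&\text{at each of its own slots}.\label{eq:during}
\end{align}
If cycle $k$ is misled, then $\|Q\|\le Cn^3\le Ck^{1/8}$ throughout the cycle and at its end. By \eqref{eq:hoeffding}, all misled cycles together contribute at most
\[
\sum_kC\exp\big(C\tau k^{1/8}-c\sqrt k\big)<\infty
\]
to each expectation below.

A cycle of order $n'$ starts with $\|Q\|>n'^2-2n'$. Split according to the order $n$ of the preceding cycle, and apply Markov's inequality to \eqref{eq:end}. This gives
\begin{equation}\label{eq:renewal}
P_u(n')\le C\psi_\tau(n')\Big(1+\sum_ne^{n^{7/4}}P_{u-n^3-1}(n)\Big),
\end{equation}
where the term $1$ covers $u=0$ and misled predecessors.

Let $G_U=\max_{u\le U}\max_nP_u(n)/\psi_\tau(n)$. It is finite because arrivals are bounded. For $u\le U$ we have $P_u(n)\le\sqrt{P_u(n)}\le\sqrt{G_U\psi_\tau(n)}$. Since $\sum_ne^{n^{7/4}}\sqrt{\psi_\tau(n)}<\infty$, inequality \eqref{eq:renewal} gives $G_U\le C(1+\sqrt{G_U})$. So $G_U$ is bounded in $U$, which is the first claim.

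A cycle of order $n$ that contains slot $t$ has at most $n^3+1$ possible starting times. For $0<\tau'<\tau$, the bound \eqref{eq:during} therefore gives
\begin{equation}\label{eq:final}
Ee^{\tau'\|Q[t]\|}\le C+C\sum_n(n^3+1)\,\psi_\tau(n)\,e^{\tau'n^2+n^{7/4}} .
\end{equation}
The right side is finite and does not depend on $t$.
\end{proof}

\noindent\textbf{(Proof of Proposition~\ref{prop:main})}

\begin{proof}
Lemmas~\ref{lem:cyclebound} and~\ref{lem:renewal} give $J^\Pi(\nu)\ge J^\circ/D$. With Lemma~\ref{lem:strict}(a) and (b), this proves (i) and the first claim of (ii). In view of the upper bound in Proposition~\ref{prop:informed}, it remains to prove $J^\Pi_\infty(\nu)\ge J^\circ$ when $J^\circ>0$.

Fix $\tau_0\in(0,J^\circ/D)$, so that $P_u(n)\le C\psi_{\tau_0}(n)$. Let $\mathcal G_t$ be the event that the cycle containing $t$ and the cycle before it are both tuned. We first show that $P(\mathcal G_t)\to1$.

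The current order exceeds $n_1$ with probability at most $C\sum_{n>n_1}(n^3+1)\psi_{\tau_0}(n)$. The probability that it is at most $n_1$ while the previous order exceeds $n_2$ is at most $C(n_1^3+1)\sum_{n>n_2}\psi_{\tau_0}(n)$. So both orders are bounded in probability, uniformly in $t$. The number of the current cycle tends to infinity. By \eqref{eq:hoeffding} and the Borel--Cantelli lemma, almost surely only finitely many estimates are inaccurate. Hence $P(\mathcal G_t)\to1$.

Now let $0<\tau'<\tau<J^\circ$. By Lemma~\ref{lem:cyclebound}, the bounds \eqref{eq:end} and \eqref{eq:during} hold at these exponents in tuned cycles. As in \eqref{eq:renewal}, the probability that a cycle of order $n'$ starts at time $u$ and follows a tuned cycle is at most
\[
C\psi_\tau(n')\sum_ne^{n^{7/4}}\psi_{\tau_0}(n)\le C\psi_\tau(n').
\]
The computation in \eqref{eq:final} then gives $E[e^{\tau'\|Q[t]\|};\mathcal G_t]\le C$. Therefore
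\[
\limsup_{t\to\infty}P(\|Q[t]\|>B)\le Ce^{-\tau'B}.
\]
Letting $\tau'\uparrow J^\circ$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:region}}\label{app:region}

\begin{proof}
\emph{(Necessity)} This is Lemma~\ref{lem:converse}.

\emph{(Sufficiency)} For an integer $q\ge2$, let $\cP_q$ be the set of $\nu\in\cP$ with all entries at least $1/q$ and with $1/q\le T(\nu)\le q$. These sets increase to $\cP$, and we ignore the empty ones. Let $\mathcal C_q$ be the closed convex hull of the points $(\log\nu,T(\nu))$ with $\nu\in\cP_q$. It is compact. By \eqref{eq:region} and continuity, for every $(\varphi,\tau)\in\mathcal C_q$ the array $e^\varphi$ has block sums at most one, and $H_{e^\varphi}(\tau b)\le1$ for all $b\in\Theta$.

Let $s=1-1/q$. All entries of $e^\varphi$ are positive and $|\cA|\ge2$. So for each nonzero $b\in\Theta$ and each rule, the function
\[
u\mapsto\sum_oe^{\varphi\cdot\chi(f,o)+u\tau b\cdot y(f,o)}
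\]
is strictly convex. It is at most one at $u=0$, and for some rule also at $u=1$. Hence $H_{e^\varphi}(s\tau b)<1$. As in Lemma~\ref{lem:strict}(c), we use compactness where $|b|_1\ge1$ and convexity for the remaining $b$. This gives $\varepsilon_q>0$ such that, for all $\varepsilon\le\varepsilon_q$,
\[
e^{\varepsilon|\theta|_1}H_{e^\varphi}(\theta)\le1\quad\text{on}\quad
\mathcal D_q=\{(\varphi,\theta):\theta\in s\tau\Theta\text{ for some }\tau\text{ with }(\varphi,\tau)\in\mathcal C_q\}.
\]
The set $\mathcal D_q$ is compact and convex.

Fix a scenario and $\varepsilon\le\varepsilon_q$, and define $K_{e^\varphi}$ by the same formula as $K_\sigma$. The function $\theta\cdot\bar y(\mu)-K_{e^\varphi}(\mu)$ is affine in $\mu$ and affine in $(\varphi,\theta)$. By the Jensen step \eqref{eq:jensen}, at each point of $\mathcal D_q$ some rule makes it nonpositive. By the minimax theorem, one plan of total time one makes it nonpositive on all of $\mathcal D_q$. Choosing such a plan in each scenario gives a design that protects every $\nu\in\cP_q$ at level $(1-1/q)T(\nu)$.

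Modify $\Pi$ as follows. In a cycle of order $n$, use this design for the largest $q\le n$ with $1/n\le\varepsilon_q$, or the balanced design if there is no such $q$. The chosen $q$ tends to infinity with $n$. Fix $\nu\in\cP$ and $0<\tau<T(\nu)$. For large $n$ the design protects $\nu$ at level $\tau$, so Lemma~\ref{lem:track} with $\sigma=\nu$ and $\delta=0$ gives \eqref{eq:cycle}. For bounded $n$, \eqref{eq:cycle} holds because $Z$ is bounded. Lemma~\ref{lem:renewal} now gives $J^\pi(\nu)\ge T(\nu)$.
\end{proof}

\end{document}
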